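# Thompson Sampling Calibrates Its Own Probability of Success

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bandit algorithms commonly report the posterior probability $P_s$ that the recommended arm is the best one. Libin et al. proposed $P_s$ as a confidence statistic for Top-two Thompson sampling and found it to be conservative in simulations. Under general adaptive sampling, however, $P_s$ can be close to one for a wrong arm in nearly every run, and existing guarantees correct it for both the number of arms and the budget. We prove that a constant fraction of Thompson pulls makes both corrections unnecessary on average over budgets. For Gaussian arms with unknown, unequal variances, the probability of recommending a wrong arm with $P_s\ge1-\alpha$, averaged over budgets, is $O(\alpha^\gamma\log^4(1/\alpha))$. This holds uniformly in the number of arms, the horizon, the means and the variances, even if the other pulls are adversarial. The exponent is sharp: $\gamma=1$ for the reference prior, and $\gamma=1/2$ for the Jeffreys prior as used by Libin et al. At each individual budget, we prove a bound that is polynomial in the number of arms and independent of the budget. Finally, we show that neither the averaging nor an unbounded factor in $1/\alpha$ can be removed from the first result.

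## 1 Introduction

When a bandit algorithm selects a policy, the decision maker needs to know how far the recommendation can be trusted. Bayesian algorithms offer an immediate answer, the posterior probability that the recommended arm is optimal. This statistic is widely used in online experiments [1]. Libin et al. [2] used it to accompany the influenza mitigation strategies selected by Top-two Thompson sampling, and called it the *probability of success*. They argued that it underestimates the true success rate, and supported this with simulations pooled over a range of budgets.

There are three reasons to doubt that such a property holds in general. Among many arms, one will look good by chance. Over a long run, the best arm will at some point look bad, and an adaptive algorithm may then neglect it. Furthermore, a few similar rewards can produce a very small variance estimate. In the literature, the first two effects are controlled by union bounds over arms and over sample sizes. For a fixed value of $P_s$, the resulting guarantees become vacuous as the number of arms or the budget grows.

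In this paper, we show that Thompson sampling controls the first two effects by itself, and we determine the power of $1-P_s$ that the third effect costs. A wrong arm that looks good is pulled often, so the time it spends in the lead can be counted in its own pulls. We prove that no sampling rule can spend more than a small expected fraction of its pulls on arms that are significantly overestimated. If the leader is not strongly overestimated, the best arm keeps enough posterior mass to be pulled, which confines its sample size to a few scales. Together, these facts give a bound that involves neither the number of arms nor the budget.

## 2 Background

### 2.1 Bandits and posteriors

There are $K\ge2$ arms. Arm $k$ returns independent $\mathcal N(\mu_k,\sigma_k^2)$ rewards, where both parameters are unknown. We label the arms so that $\mu_1=\mu^*=\max_k\mu_k$. The first $n$ rewards of arm $k$ have mean $\bar x_{k,n}$ and centered sum of squares $S_{k,n}$. Each arm is initialized with $n_0\ge2$ pulls, which takes $t_0=Kn_0$ steps. We write $n_k(t)$ for the number of pulls of arm $k$ after $t$ steps.

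We place independent priors $\sigma_k^{-2-d}$ on $(\mu_k,\sigma_k^2)$, with $0\le d\le1$. The reference prior has $d=0$ and the Jeffreys prior has $d=1$. After $n$ pulls, the posterior of $\mu_k$ is the t-distribution of

$$\theta_k=\bar x_{k,n}+\sqrt{S_{k,n}/n}\;Z/\chi_{n-1+d},$$

where $Z$ is standard normal and $\chi_\nu^2$ is an independent chi-squared variable with $\nu$ degrees of freedom [3]. Our bounds involve the exponent

$$\gamma=\frac{n_0-1}{n_0-1+d}\in[1/2,1].$$

The choice in [2] is $d=1$ and $n_0=2$, for which $\gamma=1/2$.

### 2.2 Thompson-type sampling rules

Let $P_k(t)$ be the posterior probability, after $t$ steps, that $\theta_k=\max_j\theta_j$. For $0<\omega\le1$, we call a sampling rule *$\omega$-Thompson* if

$$\mathbb P(\text{arm }k\text{ is pulled at step }t+1\mid\text{history})\ge\omega P_k(t)\qquad\text{for all }k\text{ and all }t\ge t_0.\tag{1}$$

Thompson sampling satisfies (1) with $\omega=1$. Top-two Thompson sampling [4] pulls the winner of a posterior draw with probability $\omega$, and otherwise redraws until another arm wins. It satisfies (1), and $\omega=1/2$ in [2]. The sequential form of exploration sampling [5], which pulls in proportion to $P_k(1-P_k)$, satisfies (1) with $\omega=1/2$. Any rule becomes $\omega$-Thompson when each of its pulls is replaced by a Thompson pull with probability $\omega$.

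### 2.3 Confident errors

After $t$ steps, the arm $J(t)$ with the highest average reward is recommended, and $P_s(t)=P_{J(t)}(t)$. As the posteriors are symmetric, $P_k(t)>1/2$ implies $J(t)=k$.

The success rate conditional on $P_s$ cannot exceed $P_s$ on every instance: with two nearly identical arms, it is close to $1/2$ whatever is reported. What can hold on every instance is that confident errors are rare. For $0<\alpha<1/2$, we therefore study

$$e_t(\alpha)=\mathbb P\big(J(t)\ne1,\ P_s(t)\ge1-\alpha\big),$$

where the probability is taken with the true parameters fixed. Dividing $e_t(\alpha)$ by the frequency of confident recommendations gives the error rate among them. Arms tied with arm 1 count as wrong, which only strengthens our upper bounds.

## 3 Related work

That adaptive sampling can reach a foregone conclusion is classical [6]. Shang et al. [7] obtain a frequentist guarantee for the posterior probability of optimality with known variances, using a threshold that grows with $K$ and $t$. The likelihood ratio thresholds of [8], and of [9] for unknown variances, share this dependence, and de Heide [10] discusses the role of the union bound over arms. These results allow every sampling rule and every stopping time. We consider budgets chosen in advance, and exploit the sampling rule.

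Russo [4] determines how fast the posterior concentrates under top-two rules. Han [11] studies inference after Thompson sampling, where normal critical values can fail for tied arms, and Yan and Zhong [12] modify the algorithm to restore them. These analyses are asymptotic, with a fixed number of arms. To our knowledge, no earlier bound on confident errors under Thompson-type sampling is uniform over both instances and budgets.

For non-adaptive samples with known variances, the winner can be verified without a multiplicity correction [13, 14, 15, 16]. For a single comparison with unknown variances, the conservativeness of the reference posterior was observed numerically by Robinson [17] and proved by Taraldsen [18]. Our Theorem 3 combines the arguments of Sood [16] and Taraldsen. Theorems 1 and 2 do not use them.

Bounding the time for which the best arm is neglected by its inverse posterior tail is an idea from the regret analysis of Agrawal and Goyal [19]. Honda and Takemura [3] showed that small variance estimates make the regret of Thompson sampling sensitive to the prior. The same effect produces our exponent $\gamma$.

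## 4 Methods

Throughout, $C$ and $c$ denote positive universal constants, whose values may change between occurrences. Proofs of the theorems and propositions are in the Supplementary Information.

### 4.1 Calibration across budgets

Our main result pools the budgets, as does the calibration experiment in [2].

**Theorem 1.** *For every number of arms, all means and variances, every $\omega$-Thompson rule, every $T\ge t_0$ and every $\alpha\in(0,1/2)$,*

$$\frac1T\sum_{t=t_0}^Te_t(\alpha)\le\frac C\omega\,\alpha^\gamma\log^4\frac e\alpha .$$

Under the reference prior, $1-P_s$ thus behaves on average like a p-value for the recommendation, up to a factor that is polylogarithmic in that p-value. Two small changes to the reporting each turn this into a guarantee for a single run.

**Corollary 1.** *Let $T\ge2t_0$ and $\alpha<1/4$. Each of the following events has probability at most $C\omega^{-1}\alpha^\gamma\log^4(e/\alpha)$.*

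1. *$J(\tau)\neq1$ and $P_s(\tau)\ge1-\alpha$, where the budget $\tau$ is drawn in advance, uniformly from the integers in $(T/2,T]$.*
2. *$J(T)\ne1$ and the average of $P_{J(T)}(t)$ over $T/2<t\le T$ is at least $1-\alpha$.*

*Proof.* The first claim is immediate. On the second event, the wrong arm $J(T)$ has $P_{J(T)}(t)\ge1-2\alpha$ at no fewer than $T/4$ times. Apply Markov's inequality and Theorem 1 at level $2\alpha$. ∎

### 4.2 Calibration at every budget

Without any averaging, the dependence on the budget still disappears.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$e_T(\alpha)\le CK^3\alpha^\gamma\log^5\frac{eK}{\omega\alpha}.$$

### 4.3 Non-adaptive sampling

For comparison, we give the sharp bound in the absence of adaptivity.

**Theorem 3.** *Let $d=0$, and suppose that the counts $n_j(T)\ge2$ are independent of the rewards. Then, for every $K$, every $k\ne1$ and every $\alpha\in(0,1/2)$,*

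$$\mathbb P\big(P_s(T)\ge1-\alpha\mid J(T)=k\big)\le2\alpha .$$

*The constant $2$ is optimal.*

This covers uniform sampling. It also covers Top-two Thompson sampling with $K=2$ and $\omega=1/2$, which pulls each arm with probability $1/2$ regardless of the data.

## 5 Worst-case instances

Some condition like (1) is needed. Suppose that arm 2 is almost constant, with a mean just below $\mu_1$. Pull arm 1 until $P_2>1-\alpha$, and pull arm 2 from then on. By the law of the iterated logarithm, the left-hand sides of Theorems 1 and 2 can then be arbitrarily close to one.

The following propositions show that the form of the theorems is also forced. Each instance has a unique best arm. First, the exponent $\gamma$ is optimal.

**Proposition 1.** *Consider Top-two Thompson sampling with $K=2$ and $\omega=1/2$, and fix $d$, $n_0$ and $T\ge t_0$. Then*

$$\liminf_{\alpha\to0}\ \alpha^{-\gamma}\sup_{\mu,\sigma}e_T(\alpha)>0 .$$

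*For $d=1$, $n_0=2$ and $T=4$, the supremum is at least $\frac2\pi\arcsin\sqrt\alpha$.*

In the latter case, a wrong arm can be reported with $P_s\ge0.99$ in more than 6% of the runs. The Jeffreys prior is therefore not conservative. Second, even under the reference prior, the logarithmic factor cannot be replaced by a constant.

**Proposition 2.** *Consider Top-two Thompson sampling with $\omega=1/2$, $d=0$ and $n_0=2$. The ratio $\frac1{\alpha T}\sum_{t=t_0}^Te_t(\alpha)$ is unbounded over $\alpha$, $T$ and instances.*

Third, for the class (1), we can drop neither the averaging in Theorem 1 nor the dependence on $K$ in Theorem 2.

**Proposition 3.** *Let $d=0$, $n_0=2$ and $\alpha\in(0,1/2)$. The supremum of $e_T(\alpha)$ over budgets, instances and $\frac12$-Thompson rules equals one.*

## 6 Conclusion

We have shown that the probability of success of Thompson-type algorithms has a frequentist meaning that does not degrade with the budget and, on average over budgets, does not degrade with the number of arms. This establishes a corrected form of the observation in [2]. Replacing the Jeffreys prior by the reference prior improves the worst-case order of confident errors from $\sqrt\alpha$ to $\alpha$, up to logarithms.

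The results assume exactly Gaussian rewards, and they do not justify stopping as soon as $P_s$ is large. We have not optimized the constants or the powers of the logarithms. The rule in Proposition 3 is partly adversarial, so it remains open whether Theorem 2 holds uniformly in $K$ for Top-two Thompson sampling itself.

---

# Supplementary Information

## S1 Introduction

Section S2 contains inequalities for a single arm. Sections S3, S4 and S5 prove Theorems 1, 2 and 3, and Section S6 proves the propositions.

We draw all rewards in advance as a *table*, whose entry $(k,n)$ is revealed at the $n$-th pull of arm $k$. The randomization of the sampling rule is independent of the table. Let $\bar\Phi$ be the standard normal tail function, and put

$$\ell(x)=\log(e/x),\qquad\Psi_\nu(y)=\mathbb E\,\bar\Phi(y\chi_\nu).$$

The posterior distribution function and the one-sided t-test p-value are

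$$F_{k,n}(z)=\Psi_{n-1+d}\Big((\bar x_{k,n}-z)\sqrt{n/S_{k,n}}\Big),\qquad p_{k,n}(z)=\Psi_{n-1}\Big((\bar x_{k,n}-z)\sqrt{n/S_{k,n}}\Big).$$

Both increase in $z$. We set $G=1-F$ and $q=1-p$. When the argument of $p_{k,n}$ or $q_{k,n}$ is omitted, it is the true mean $\mu_k$. These two variables are then uniform on $(0,1)$.

## S2 Inequalities for a single arm

**Lemma 1.** *For $0<\nu\le\nu'$ and real $y$, we have $\Psi_\nu(y)\le\Psi_{\nu'}(y)^{\nu/\nu'}$. Consequently, for $n\ge n_0$ and every $z$,*

$$p_{k,n}(z)\le F_{k,n}(z)^\gamma\le F_{k,n}(z)^{1/2},\qquad q_{k,n}(z)\le G_{k,n}(z)^\gamma\le G_{k,n}(z)^{1/2}.$$

*Proof.* Craig's formula [20] states that $\bar\Phi(z)=\frac1\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\phi)}d\phi$ for $z\ge0$. Hence, for $y\ge0$,

$$2\Psi_\nu(y)=\frac2\pi\int_0^{\pi/2}\Big(1+\frac{y^2}{\sin^2\phi}\Big)^{-\nu/2}d\phi .\tag{S1}$$

Jensen's inequality gives $2\Psi_\nu(y)\le(2\Psi_{\nu'}(y))^{\nu/\nu'}$, which implies the claim. For $y<0$, we have $\Psi_\nu(y)\le\Psi_{\nu'}(y)\le1$. The consequences follow from $(n-1)/(n-1+d)\ge\gamma\ge1/2$ and $1-\Psi_\nu(y)=\Psi_\nu(-y)$. ∎

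In the next two lemmas we drop the arm index and standardize the rewards. Both lemmas are trivial for $x\ge1/2$. For $x<1/2$, let $W_n$ be the sum of the first $n$ rewards, and define $y_n>0$ by $\Psi_{n-1}(y_n)=x$. Then

$$p_n\le x\iff W_n\ge y_n\sqrt{nS_n}.\tag{S2}$$

**Lemma 2.** *Let $x,\kappa\in(0,1]$, $0<u\le v$ and $N\ge2$. With $n$ ranging over integers $n\ge2$,*

$$\mathbb P(\exists n\in[u,v]:p_n\le x)\le Cx\,\ell(x)\log(ev/u),\tag{S3}$$

$$\mathbb P\big(\exists n\le N:p_n\le x(n/N)^\kappa\big)\le C\sqrt x/\kappa .\tag{S4}$$

*The same bounds hold for $q_n$.*

*Proof.* Group the integers by the value of $\lfloor2\ell(x)\log(n-1)\rfloor$. This divides those in $[u,v]$ into at most $C\ell(x)\log(ev/u)$ blocks $[i,j]$, each with $(i-1)/(j-1)\ge1-1/(2\ell(x))$.

By (S1), $\Psi_\nu(s/\sqrt\nu)$ decreases in $\nu$ for $s>0$. Therefore $y_n\sqrt{n-1}$ decreases in $n$, and so does $y_n\sqrt n$. Moreover, $S_n$ increases in $n$, and $S_i$ is independent of $(W_n)_{n\ge i}$. Thus

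$$\mathbb P(\exists n\in[i,j]:p_n\le x)\overset{(a)}\le\mathbb P\Big(\max_{i\le n\le j}W_n\ge y_j\sqrt{jS_i}\Big)\overset{(b)}\le2\Psi_{i-1}(y_j)\overset{(c)}\le2x^{(i-1)/(j-1)}\le2\sqrt e\,x .$$

Here we used (S2) and monotonicity (a), Lévy's maximal inequality conditionally on $S_i$ (b), and Lemma 1 (c). Summing over the blocks proves (S3).

For (S4), apply (S3) at level $xe^{-i}$ on $[Ne^{-(i+1)/\kappa},Ne^{-i/\kappa}]$. Sum over $i\ge0$, using $y\ell(y)\le2\sqrt y$. The bounds for $q_n$ follow by symmetry. ∎

We also record an elementary fact. If $\mathbb P(Y\le y)\le Ay\ell(y)$ on $(0,1]$, with $A\ge1$, then for $0<a\le1$,

$$\mathbb E\min(1,a/Y)\le a+\int_a^1A\,\frac as\,\ell(a)\,ds\le Aa\,\ell(a)^2 .\tag{S5}$$

The next lemma replaces the union bound over arms. In the terminology of [21], it bounds the Gittins index of the payoff $\mathbf 1\{p_n\le x\}$.

**Lemma 3.** *Let $\xi$ be independent of the rewards $r_1,r_2,\dots$, and let $\tau\ge2$ be a bounded stopping time for the filtration $\sigma(\xi,r_1,\dots,r_n)$. For $x\in(0,1]$,*

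$$\mathbb E\sum_{n=2}^\tau\mathbf 1\{p_n\le x\}\le Cx\,\ell(x)\,\mathbb E\tau .$$

*Proof.* Let $\lambda=8\ell(x)$. The terms with $n<\lambda$ contribute at most $\lambda x\le\lambda x\,\mathbb E\tau$.

Extend $W$ to a Brownian motion independent of $\xi$. Then $\tau$ is a stopping time for $\mathcal G_s=\sigma(\xi,(W_{s'})_{s'\le s})$. Fix $n\ge\lambda$, and put

$$m=\lfloor n/\lambda\rfloor,\qquad\rho_n=m\wedge\inf\{s:W_s\ge\sqrt m\}.$$

Let $S'$ be the centered sum of squares of $r_{m+1},\dots,r_n$. It satisfies $S'\le S_n$, has the law of $\chi^2_{n-m-1}$, and is independent of $(\mathcal G_m,W_n)$. By (S2),

$$\{\tau\ge n,\ p_n\le x\}\subseteq\{\tau\ge\rho_n\}\cap\{W_n\ge y_n\sqrt{nS'}\},$$

and $\{\tau\ge\rho_n\}\in\mathcal G_{\rho_n}\subseteq\mathcal G_m$. For fixed $y\ge0$,

$$\mathbb P(W_n\ge y\sqrt n\mid\mathcal G_{\rho_n})\overset{(a)}\le2\bar\Phi(y-\lambda^{-1/2})\overset{(b)}\le2\sqrt e\,\bar\Phi(y)^{1-1/\lambda}.$$

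Step (a) is trivial for $y<\lambda^{-1/2}$. Otherwise it follows from the strong Markov property and $W_{\rho_n}\le\sqrt{n/\lambda}$. Step (b) is Hölder's inequality with exponent $\lambda$, applied to $\bar\Phi(y-\eta)=\mathbb E[e^{\eta Z-\eta^2/2}\mathbf 1\{Z\ge y\}]$ with $\eta=\lambda^{-1/2}$.

We now average over $y=y_n\sqrt{S'}$. By Jensen's inequality, Lemma 1 and $m/(n-1)\le2/\lambda$,

$$\mathbb E\,\bar\Phi(y_n\sqrt{S'})^{1-1/\lambda}\le\Psi_{n-m-1}(y_n)^{1-1/\lambda}\le x^{1-3/\lambda}\le\sqrt e\,x .$$

Hence $\mathbb P(\tau\ge n,\ p_n\le x)\le2ex\,\mathbb P(\tau\ge\rho_n)$.

Finally, let $V=\max(\tau,\sup_{s\le\tau}W_s^2)$. Doob's inequality gives $\mathbb EV\le5\mathbb E\tau$. If $\tau\ge\rho_n$, then $V\ge m\ge n/(2\lambda)$. Therefore $\sum_{n\ge\lambda}\mathbb P(\tau\ge\rho_n)\le2\lambda\,\mathbb EV\le10\lambda\,\mathbb E\tau$, which completes the proof. ∎

## S3 Calibration across budgets

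Condition (1) enters only through the following lemma.

**Lemma 4.** *Let $\phi_n\ge0$ be functions of the reward table. For an $\omega$-Thompson rule and every arm $k$,*

$$\mathbb E\sum_{t=t_0}^TP_k(t)\,\phi_{n_k(t)}\le\frac1\omega\,\mathbb E\sum_{n=n_0}^{n_k(T)}\phi_n .$$

*Proof.* Extend the run by one Thompson pull. As the rule does not see future rewards, (1) remains true when we also condition on the whole table. The left-hand side is therefore at most $\omega^{-1}$ times the expected sum of $\phi_{n_k(t)}$ over those $t\in[t_0,T]$ for which arm $k$ is pulled at step $t+1$. The values $n_k(t)$ at these times are distinct and lie in $[n_0,n_k(T)]$. ∎

**Proof of Theorem 1.** Put $a=\alpha^\gamma$ and $L=\ell(\alpha)$, and define

$$Y=\min\{q_{1,n}:\max(n_0,\alpha^{12}T)\le n\le T\},\qquad X=\min(1,2a/Y).$$

Both variables depend only on the rewards of arm 1. By (S3) and (S5), $\mathbb EX\le CaL^3$. Since $X\ge\alpha$, we also have $\ell(X)\le L$.

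*Step 1: two types of errors.* Suppose that $P_k(t)\ge1-\alpha$ for some $k\ne1$. Write

$$f=F_{k,n_k(t)}(\mu^*),\qquad g=G_{1,n_1(t)}(\mu^*),\qquad h=\prod_{j\ne1,k}F_{j,n_j(t)}(\mu^*).$$

Arm $k$ loses a posterior draw whenever $\theta_k\le\mu^*<\theta_j$ for some $j$. Arm 1 wins whenever it is the only arm above $\mu^*$. By independence of the posteriors,

$$fg\le\alpha,\qquad f(1-h)\le\alpha,\qquad P_1(t)\ge fgh .\tag{S6}$$

Lemma 1 and $\mu_k\le\mu^*$ then give

$$p_{k,n_k(t)}\le p_{k,n_k(t)}(\mu^*)\le f^\gamma,\qquad p_{k,n_k(t)}(\mu^*)\,q_{1,n_1(t)}\le a .\tag{S7}$$

We say that the error is of *type I* if $p_{k,n_k(t)}\le X$, and of *type II* otherwise. By (S7), it is of type I whenever $f\le2\alpha$ or $n_1(t)\ge\alpha^{12}T$. An error of type II thus has $f>2\alpha$, so that $h\ge1/2$ by (S6). It therefore satisfies

$$n_1(t)<\alpha^{12}T,\qquad P_1(t)\ge\alpha g\ge\alpha\,q_{1,n_1(t)}^2 .\tag{S8}$$

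*Step 2: errors of type I.* The indicator of such an error at time $t$ is at most $2\sum_{k\ne1}P_k(t)\mathbf 1\{p_{k,n_k(t)}\le X\}$. By Lemma 4, their expected number is at most

$$\frac2\omega\sum_{k\ne1}\mathbb E\sum_{n=n_0}^{n_k(T)}\mathbf 1\{p_{k,n}\le X\}.$$

Condition on the rewards of arm 1, which fixes $X$. Whether arm $k$ receives an $(n+1)$-th pull by time $T$ is determined by its first $n$ rewards, the rewards of the other arms and the rule's randomization. Hence Lemma 3 applies to $\tau=n_k(T)$. Since $\sum_kn_k(T)=T$, the last display is at most

$$\frac C\omega\,T\,\mathbb E[X\ell(X)]\le\frac C\omega\,aL^4\,T .$$

*Step 3: errors of type II.* By (S4), the event

$$\Omega=\{q_{1,n}>\alpha^2(n/T)^{1/4}\text{ for all }2\le n\le T\}$$

has probability at least $1-C\alpha$. On $\Omega$, an error of type II has $P_1(t)\ge\alpha^5(n_1(t)/T)^{1/2}$, by (S8). Its indicator is then at most $P_1(t)\phi_{n_1(t)}$, where

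$$\phi_n=\alpha^{-5}(T/n)^{1/2}\,\mathbf 1\{n<\alpha^{12}T\},\qquad\sum_{n\ge1}\phi_n\le2\alpha T .$$

By Lemma 4, the expected number of errors of type II is at most $C\alpha T+2\alpha T/\omega$. Adding Steps 2 and 3 proves the theorem. ∎

## S4 Calibration at every budget

Let $\Delta_k=(\mu^*-\mu_k)/\sigma_k$. We first show that an arm cannot be neglected while it is statistically indistinguishable from an optimal one.

**Lemma 5.** *Let $\delta\in(0,1/2)$. There is an integer $1\le D\le CK\log(eK/(\omega\delta))$ with the following property. For every $\omega$-Thompson rule, every arm $k$ and every integer $U\ge0$ with $U\Delta_k^2\le1$,*

$$\mathbb P\big(n_k(t_0+U)\le Ue^{-D}\big)\le\delta .$$

*Proof.* The event is empty for $U\le n_0$. We thus assume $U>n_0$, so that all counts up to time $t_0+U$ are at most $2U$. Let $x=(c\delta/K)^4$. Let $\Omega$ be the event that, for all $2\le n\le2U$,

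$$q_{k,n}(\mu^*)>x\Big(\frac n{2U}\Big)^{1/(4K)}\quad\text{and}\quad p_{j,n}>x\Big(\frac n{2U}\Big)^{1/(4K)}\text{ for all }j\ne k .$$

By (S4), the condition on an arm $j\neq k$ fails with probability at most $CK\sqrt x$. The same would hold for arm $k$ if its mean were $\mu^*$. The likelihood ratio of its first $2U$ rewards with respect to that model has second moment $e^{2U\Delta_k^2}\le e^2$. By the Cauchy–Schwarz inequality, and for $c$ small enough,

$$\mathbb P(\Omega^c)\le CK^2\sqrt x+e(CK\sqrt x)^{1/2}\le\delta/2 .$$

Put $m_i=2Ue^{-i}$, and say that $t\in[t_0,t_0+U]$ has *depth* $i$ if $m_{i+1}<n_k(t)\le m_i$. At such a time, suppose that $\theta_k>\mu^*$, and that $\theta_j\le\mu^*$ for all arms with more than $m_i$ pulls. Then the winner of the draw has at most $m_i$ pulls. The posterior probability of this configuration is a product of at most $K$ factors. On $\Omega$, each factor is at least $(xe^{-(i+1)/(4K)})^2$, by Lemma 1. Thus

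$$\sum_jP_j(t)\,\mathbf 1\{n_j(t)\le m_i\}\ge x^{2K}e^{-(i+1)/2}.$$

By Lemma 4, the sum of the left-hand side over all $t$ has expectation at most $Km_i/\omega$. The expected number of times of depth at least $D$, on $\Omega$, is therefore at most

$$\sum_{i\ge D}x^{-2K}e^{(i+1)/2}\,\frac{Km_i}\omega\le\frac{9KU}\omega\,x^{-2K}e^{-D/2}.$$

This is at most $\delta U/2$ for some $D$ of the stated size. If $n_k(t_0+U)\le Ue^{-D}$, then all $U+1$ times have depth at least $D$. Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** Let $a=\alpha^\gamma$, $\Lambda=\log(eK/(\omega\alpha))$ and $U=T-t_0$. Take $D\le CK\Lambda$ from Lemma 5 with $\delta=\alpha/K$. Define

$$U_k=\min(U,\lfloor\Delta_k^{-2}\rfloor),\qquad u_k=\max(n_0,U_ke^{-D}),\qquad v_k=2\Lambda(U_k+n_0),$$

with $U_k=U$ if $\Delta_k=0$. By Lemma 5, with probability at least $1-\alpha$ we have $n_k(T)\ge u_k$ for all $k$.

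If $U_k=U$, as is the case for arm 1, then $n_k(T)\le v_k$. Otherwise $\Delta_k^2>1/(U_k+1)$. Ville's inequality for the martingale $\exp(\Delta_kW_n-n\Delta_k^2/2)$, formed from the standardized rewards of arm $k$, then gives

$$\mathbb P(\exists n>v_k:\bar x_{k,n}\ge\mu^*)\le e^{-v_k\Delta_k^2/2}\le\alpha/K .$$

Note that $\bar x_{k,n}<\mu^*$ implies $p_{k,n}(\mu^*)>1/2$. Define the independent variables

$$Y_1=\min_{u_1\le n\le v_1}q_{1,n},\qquad Y_k=\min\Big(\frac12,\ \min_{u_k\le n\le v_k}p_{k,n}\Big)\quad(k\ne1).$$

By (S7), outside an event of probability $2\alpha$, a confident error at time $T$ implies $Y_1Y_k\le a$ for some $k\ne1$.

Since $v_k/u_k\le4\Lambda e^D$, (S3) gives $\mathbb P(Y_k\le y)\le CK\Lambda\,y\ell(y)$ for all $k$ and all $y\in(0,1]$. Conditioning on $Y_1$ and applying (S5), we obtain

$$\mathbb P(Y_1Y_k\le a)\le CK\Lambda\,\ell(a)\,\mathbb E\min(1,a/Y_1)\le CK^2\Lambda^2a\,\ell(a)^3 .$$

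Sum over $k$ and use $\ell(a)\le\Lambda$. ∎

## S5 Non-adaptive sampling

**Proof of Theorem 3.** Condition on the counts and drop them from the notation. Let $s_j^2=\sigma_j^2/n_j$ and $V_j=S_j/\sigma_j^2$. The $V_j$ are chi-squared variables, independent of the sample means. A posterior draw is $\theta_j=\bar x_j+s_j\sqrt{V_j/V_j'}\,Z_j'$, where $V'$ is an independent copy of $V$ and the $Z_j'$ are independent standard normal variables. For $j\ne k$, put

$$Z_j=\frac{\bar x_k-\bar x_j}{\sqrt{s_k^2+s_j^2}},\qquad w_j=\frac{s_k^2}{s_k^2+s_j^2},\qquad R_j=\big(V_k^{w_j}V_j^{1-w_j}\big)^{1/2},$$

and define $R_j'$ from $V'$ in the same way. On $\{J=k\}$, all $Z_j$ are positive. As in [18], the inequality of arithmetic and geometric means gives

$$1-P_s\ge\mathbb E_{V'}\,\bar\Phi\bigg(\frac{Z_j}{\sqrt{w_jV_k/V_k'+(1-w_j)V_j/V_j'}}\bigg)\ge\mathbb E_{V'}\,\bar\Phi\Big(\frac{Z_jR_j'}{R_j}\Big).$$

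Define $\beta_j>0$ by $\mathbb E\bar\Phi(\beta_jR_j)=\alpha$. Then $P_s\ge1-\alpha$ implies $Z_j\ge\beta_jR_j$ for all $j\ne k$.

As in [16], write $Z_j=\rho_jZ_1+\zeta_j$, where $\rho_j\in(0,1]$ is the correlation of $Z_j$ with $Z_1$, and $\zeta$ is independent of $Z_1$. Then $\{J=k\}=\{Z_1>b\}$, with $b=\max_j(-\zeta_j/\rho_j)$. Since $\zeta_1=0$, we have $b\ge0$. The maximizing index $i$ depends only on $\zeta$, and on $\{J=k\}$ it satisfies $Z_i=\rho_i(Z_1-b)\le Z_1-b$.

As $\mathbb EZ_1\le0$ and $\bar\Phi$ is log-concave, for $y\ge0$,

$$\mathbb P(Z_1-b\ge y\mid\zeta,\ J=k)=\frac{\bar\Phi(b-\mathbb EZ_1+y)}{\bar\Phi(b-\mathbb EZ_1)}\le2\bar\Phi(y).$$

Since $V$ is independent of the sample means, the conditional probability that $Z_i\ge\beta_iR_i$ is at most $2\mathbb E\bar\Phi(\beta_iR_i)=2\alpha$.

For optimality, take $K=2$ and let $\sigma_2\to0$ and $\mu_2\uparrow\mu_1$. Then $1-P_2$ converges to the uniform variable $q_{1,n_1}$, and the conditional probability converges to $2\alpha$. ∎

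## S6 Worst-case instances

In all three constructions, arm 1 is $\mathcal N(0,1)$, and we write $g_n=G_{1,n}(0)$. The posterior of arm 2 is a point mass at $0$. This stands for an arm $\mathcal N(-\varepsilon,\varepsilon^2)$, where $\varepsilon\to0$ after all other parameters are fixed. For a fixed standardized table and budget, the finitely many posterior probabilities and pull probabilities converge. By Fatou's lemma, lower bounds on $\mathbb P(P_2(t)>1-\alpha)$ carry over with an arbitrarily small loss.

**Proof of Proposition 1.** With probability $2^{-(T-t_0)}$, independently of the rewards, arm 1 is not pulled after initialization. In that case $1-P_2(T)=g_{n_0}$. We have $\mathbb P(g_{n_0}<\alpha)=\Psi_{n_0-1}(y)$, where $\Psi_{n_0-1+d}(y)=\alpha$. By (S1), $y^\nu\Psi_\nu(y)$ has a positive limit as $y\to\infty$, which proves the first claim. The second follows from $\Psi_1(\cot\phi)=\phi/\pi$ and $\Psi_2(\cot\phi)=\sin^2(\phi/2)$. ∎

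The other two constructions add *decoy* arms with law $\mathcal N(-M,1)$. A decoy is *fresh* if it has only been pulled twice.

**Proof of Proposition 2.** Fix a large integer $m$. Take $20m$ decoys and $T=t_0+8m\le52m$, and let $M\to\infty$. Let $\Gamma$ be the posterior probability that some decoy exceeds $0$.

For a decoy $j$, we have $MG_{j,2}(0)\to b_j:=\pi^{-1}\sqrt{S_{j,2}/2}$, and $MG_{j,n}(0)\to0$ for $n\ge3$. Hence $M\Gamma$ converges to the sum of $b_j$ over the fresh decoys. By the law of large numbers, there are universal constants $0<c_1<c_2$ such that, with probability at least $3/4$, this sum lies in $(c_1m,c_2m)$ for every set of at least $12m$ decoys. Set $\alpha=4c_2m/M$. For large $M$, there is then an event $\Omega$ of probability at least $1/2$, determined by the decoys' rewards, on which $c\alpha\le\Gamma\le\alpha/4$ throughout the run.

Work on $\Omega$. When arm 1 has $n$ pulls, we have $g_n(1-\Gamma)\le P_1\le g_n$ and $P_2=(1-g_n)(1-\Gamma)$. Arm 1 is pulled with probability

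$$\psi=\frac{P_1}2+\frac12\sum_{j\ne1}\frac{P_jP_1}{1-P_j}.$$

Since $1-P_j\ge\Gamma$ for all $j\ne1$, we have $\psi\le g_n/(c\alpha)$. If $g_n\ge\alpha$, then $P_1\ge\sum_{j\ge3}P_j$, and so $\psi\ge P_1/2+P_2/4\ge1/4$.

For $2\le n\le m$, let $\mathcal B_n$ be the event that $g_n\le\alpha/2$ and $g_i\ge\alpha$ for $2\le i<n$. Given a table in $\Omega\cap\mathcal B_n$, arm 1 reaches $n$ pulls within $6m$ steps after initialization with probability at least $1/3$, by Markov's inequality. It then stays there for an expected number of at least $c\min(m,\alpha/g_n)$ of the remaining times. At each of these, $1-P_2\le g_n+\Gamma<\alpha$. Hence

$$\sum_{t=t_0}^T\mathbb P(P_2(t)>1-\alpha)\ge c\sum_{n=2}^m\mathbb E\big[\mathbf 1_{\mathcal B_n}\min(m,\alpha/g_n)\big].$$

For fixed $i<n$, we claim that $\mathbb P(g_i\le\alpha,\ g_n\le\alpha)=o(\alpha)$. Indeed, $g_i$ depends only on the direction of the reward vector $(r_1,\dots,r_i)$, so it is independent of $r_n/\|(r_1,\dots,r_i)\|$. The event $g_n\le\alpha$ forces this ratio into a shrinking neighborhood of $-i^{-1/2}$, whose probability tends to zero.

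As $g_n$ is uniform, each expectation above is therefore at least $\alpha\log(m/2)-o(\alpha)$. For large $M$, the ratio in the proposition is at least $c\log m$. ∎

**Proof of Proposition 3.** Let $u$ be a large integer. Take $B=u^{30}$ decoys, $M=u^{20}$ and $T=t_0+2B+u^{27}$. At each step, toss a fair coin. On heads, make a Thompson pull. On tails, pull arm 1 until its count has reached

$$n^*=\min\{n\ge u^{28}:g_n\le\alpha/4\},$$

and pull arm 2 from then on. This rule is $\frac12$-Thompson. All statements below hold with probability tending to one as $u\to\infty$.

*The rewards of arm 1.* Along $n=2^iu^{28}$, the variables $W_n/\sqrt n$ form a stationary ergodic Gaussian sequence whose law does not depend on $u$. Moreover, $S_n/n\to1$ almost surely. Hence $n^*\le u^{29}$, and this count is reached within $3u^{29}$ steps after initialization. The next $u^{27}$ rewards change $W$ by $o(\sqrt{n^*})$. Thus $g_n\le\alpha/2$ for $n^*\le n\le n^*+u^{27}$.

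*The rewards of the decoys.* The first $T$ standardized rewards of every arm are at most $\log u$ in absolute value. We use $\Psi_1(y)\sim1/(\pi y)$ and $\Psi_\nu(y)\le1/(4y^2)$ for $\nu\ge2$. The posterior probability that some non-fresh decoy exceeds $0$ is then at most $BM^{-2}\log^2u\le u^{-9}$, and that of $\theta_1>M$ is at most $u^{-19}$. All but $u^{26}/2$ of the decoys have $S_{j,2}\ge u^{-10}$, and hence $G_{j,2}(M)\ge cu^{-25}$.

*First phase.* While at least $u^{26}$ decoys are fresh, one of them draws above $M$ with probability at least $1-e^{-cu}$. A Thompson pull then misses the fresh decoys with probability at most $2u^{-9}$, so at most $u^{22}$ misses occur. After $B$ Thompson pulls, fewer than $u^{26}$ decoys are therefore fresh. The total number of Thompson pulls lies between $B+u^{27}/3$ and $B+2u^{27}/3$. Arm 1 thus receives at most $u^{27}$ of them, and $g_{n_1(t)}\le\alpha/2$ from the time $n^*$ is reached until $T$.

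*Second phase.* Let $\Gamma'$ be the posterior probability that some fresh decoy exceeds $0$. It never increases. While $\Gamma'\ge\alpha/4$, a Thompson pull hits a fresh decoy with probability at least $\alpha/8-u^{-9}$. At least $u^{27}/3$ Thompson pulls remain, and fewer than $u^{26}$ hits are possible. Hence $\Gamma'<\alpha/4$ at time $T$, and

$$1-P_2(T)\le\alpha/2+\alpha/4+u^{-9}<\alpha .\qquad∎$$
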